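# Laplace expansions of all orders for log-concave latent Gaussian models with small leverage and any number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a joint model for grid points and responses is an integral over latent Gaussian scores, usually evaluated by Laplace's method. We bound the error of this method, and of its corrections of every order, when the number of scores is arbitrary or infinite. The conditional negative log-likelihood is assumed to be a convex quadratic plus convex functions of linear predictors whose higher derivatives are dominated by the second, as in Cox, Poisson and logistic models. Let $s$ be the largest leverage and $d$ the effective dimension. If the expansion is centred at a stationary point of the corrected exponent where $s$ and $ds^{2L+2}$ are small, the formula of order $L$ gives the log-likelihood with error at most $C_Lds^L$. No other property of the design or the covariance enters. The classical expansion at the mode obeys the same bound when $s$ is small and a Lebesgue constant is bounded. We apply the result to infinite-rank joint models with Hölder covariances and a sufficiently rich intensity process. If the sampling rate grows and the number of subjects is polynomial in it, a formula of finite order reproduces the log-likelihood of the whole sample up to $o_P(1)$, uniformly over a nonparametric parameter set.

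*Key words:* Doubly-stochastic process; effective dimension; Langevin diffusion; Laplace approximation; latent-variable model.

## 1 Introduction

Longitudinal studies, online auctions and spatial surveys produce, for each of $n$ subjects, points $x_{i1},\dots,x_{im_i}$ and responses
$$y_{ij}=g_i(x_{ij})+\eta_{ij},$$
where $g_i$ is a random function and $\eta_{ij}$ is noise. The points often carry information about $g_i$. Gervini and Baur (2020) model them as a log-Gaussian Cox process correlated with $g_i$. The likelihood of a subject is then an integral over Karhunen–Loève scores, which they evaluate by Laplace's method. They keep the number of scores and the spline basis fixed, and leave the nonparametric case open.

In that case the integral is infinite-dimensional, so the first question is whether Laplace's method still gives the likelihood. The same question arises for the spatial and crossed-effects models fitted with the methods of Rue et al. (2009) and Kristensen et al. (2016).

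We show that, for a class of log-concave models, two computable numbers govern the answer. One is the largest leverage $s$, the approximate posterior variance of a linear predictor. The other is the effective dimension $d$. When $s$ is small, each correction multiplies the error bound by $s$, and the formula of order $L$ has error $O(ds^L)$. The product $ds$ may be large, and the covariance need not be sparse or rapidly decaying. To obtain this we expand around an approximation to the posterior mean instead of the mode. For infinite-rank joint models that satisfy the conditions of Section 4, a fixed finite order then recovers the likelihood of the whole sample.

High-dimensional Laplace expansions were studied formally by Shun and McCullagh (1995). Ogden (2021) examined the orders of their terms under absolute row-sum conditions. Katsevich and Spokoiny (2025) bound the first-order approximation of the posterior in terms of an effective dimension.

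The strongest rigorous expansion that we know in statistics is that of Katsevich and Katsevich (2026). For an exponent $\lambda h$ on $\mathbb R^p$, with the derivatives of $h$ bounded in operator norm, they obtain a remainder $p^{L+1}/\lambda^L$, which is sharp in that class. For a point process counted in $p$ bins with $N$ points each, this is $p^{L+1}/N^L$, so there must be more points per bin than there are bins. Our bound in that example is $p/N^L$. Their class includes nonconvex exponents, so neither result contains the other.

In mathematical physics, Helffer and Sjöstrand (1992) and Sjöstrand (2000) obtained expansions uniform in the dimension for exponents whose derivatives are bounded in all $\ell^q$ norms. Our Theorem 3, on the expansion at the mode, is a counterpart of those results. Theorems 1 and 2 need no summability condition of this kind.

Several of our tools are borrowed. The function that we expand is the effective action of field theory (Jackiw, 1974). The bounds of Mingo and Speicher (2012) for sums over bridgeless graphs suggest that its terms have the right size, but do not control a remainder. Perturbation theory through a Langevin equation is due to Parisi and Wu (1981), and Shen et al. (2023) used it to bound remainders in a field theory. Small leverage is the condition introduced for regression by Huber (1973).

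## 2 Latent variable model

Let $\mathbf W$ be a vector of $p$ independent $N(0,1)$ scores, $1\le p\le\infty$. We study the marginal likelihood
$$f=E\exp\{-\ell(\mathbf W)\},\qquad \ell(\mathbf w)=q(\mathbf w)+\int_{\mathcal S}A_t(\phi_t^T\mathbf w)\,d\rho(t). \tag{1}$$
The covariance of the latent process is absorbed in the vectors $\phi_t$. All functions of $t$ are measurable, and $|\cdot|$ is the Euclidean or $\ell^2$ norm. We assume the following.

**A1** The function $q$ is a convex quadratic polynomial in finitely many linear forms with coefficients in $\ell^2$. The measure $\rho$ is finite, the set $\{\phi_t\}$ is relatively compact in $\ell^2$, and $A_t(0)$, $A_t'(0)$, $A_t''(0)$ are bounded in $t$.

**A2** Each $A_t$ is smooth, with $A_t''>0$, $|A_t'''|\le A_t''$ and $|A_t^{(k)}|\le\alpha_kA_t''$ for $k\ge4$.

Assumption A1 is qualitative and does not enter any constant. Assumption A2 holds for Poisson, logistic and log-link negative binomial observations.

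In the joint model, $\mathcal S=[0,1]^D$, and the intensity and response processes are
$$\Lambda(t)=r\exp\{\mu(t)+\phi_t^T\mathbf W\},\qquad G(t)=\nu(t)+\psi_t^T\mathbf W,$$
where $r$ is the sampling rate. Given $\mathbf W$, the points $x_1,\dots,x_m$ form a Poisson process with intensity $\Lambda$, and $y_j=G(x_j)+\eta_j$ with independent $N(0,\sigma_\eta^2)$ errors. The cross-covariance of $\log\Lambda$ and $G$ is $\phi_t^T\psi_u$. Up to an explicit factor, the density of a subject is (1), with $\rho$ Lebesgue measure and
$$A_t(v)=re^{\mu(t)+v},\qquad q(\mathbf w)=-\sum_j\phi_{x_j}^T\mathbf w+\frac1{2\sigma_\eta^2}\sum_j\{y_j-\nu(x_j)-\psi_{x_j}^T\mathbf w\}^2. \tag{2}$$

## 3 Laplace approximation of integrals

### 3.1 The expansion

Let $V(\mathbf w)=|\mathbf w|^2/2+\ell(\mathbf w)$. Its minimizer $\hat{\mathbf w}$ is the posterior mode. We write $\bar{\mathbf w}$ for the posterior mean. At any point $\mathbf w$, with the derivatives of $A_t$ evaluated at $\phi_t^T\mathbf w$, define
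$$\mathbf H=\nabla^2V(\mathbf w),\qquad S(t,u)=\phi_t^T\mathbf H^{-1}\phi_u,\qquad d\omega=A_t''\,d\rho .$$
The largest leverage and the effective dimension are
$$s=\sup_tS(t,t),\qquad d=\int S(t,t)\,d\omega(t).$$
In the joint model $\omega$ is the fitted intensity measure. We write $\|\mathbf b\|_{\mathbf H}^2=\mathbf b^T\mathbf H\mathbf b$.

The corrections are sums over graphs. Consider the connected multigraphs $\mathfrak g$, with loops allowed, that have all degrees at least 3 and $l$ more edges than vertices. There are finitely many. If $\mathfrak g$ has $k$ vertices, give it the value
$$\frac{(-1)^{k+1}}{|\operatorname{Aut}\mathfrak g|}\int\prod_{i=1}^kA_{t_i}^{(\deg i)}\prod_{\text{edges }ij}S(t_i,t_j)\,d\rho(t_1)\cdots d\rho(t_k),$$
where automorphisms act on half-edges. Let $B_l(\mathbf w)$ be the sum of these values. Let $\Gamma_l(\mathbf w)$ be the sum over the graphs that cannot be disconnected by deleting one edge. For example,
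$$\Gamma_1=\frac18\int A_t^{(4)}S(t,t)^2d\rho-\frac1{12}\iint A_t'''A_u'''S(t,u)^3d\rho\,d\rho,$$
$$B_1=\Gamma_1-\frac18\iint A_t'''A_u'''S(t,t)S(t,u)S(u,u)\,d\rho\,d\rho .$$
The corrected exponent of order $L\ge1$ is
$$F_L(\mathbf w)=V(\mathbf w)+\tfrac12\log\det\mathbf H(\mathbf w)+\sum_{l=1}^{L-1}\Gamma_l(\mathbf w).$$
For $p=\infty$ the determinant is a Fredholm determinant.

For $p<\infty$ and $0<\varepsilon\le1$, put
$$F^\varepsilon(\mathbf w)=\sup_{\mathbf k}\Big[\mathbf k^T\mathbf w-\log\Big\{(2\pi\varepsilon^2)^{-p/2}\int e^{-V(\mathbf w')/\varepsilon^2+\mathbf k^T\mathbf w'}d\mathbf w'\Big\}\Big],$$
and let $F=F^1$. By exponential-family duality $F$ is convex and
$$\min F=F(\bar{\mathbf w})=-\log f.$$
Moreover, $\nabla^2F(\mathbf w)$ is the inverse covariance matrix of the exponential tilt of the posterior that has mean $\mathbf w$.

We use two classical facts (Etingof, 2024, ch. 3). For fixed $p$, $V$ and $\mathbf w$, as $\varepsilon\to0$,
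$$F^\varepsilon(\mathbf w)\sim\frac{V(\mathbf w)}{\varepsilon^2}+\tfrac12\log\det\mathbf H(\mathbf w)+\sum_{l\ge1}\Gamma_l(\mathbf w)\varepsilon^{2l}, \tag{3}$$
$$-\log\Big\{(2\pi\varepsilon^2)^{-p/2}\int e^{-V/\varepsilon^2}\Big\}\sim\frac{V(\hat{\mathbf w})}{\varepsilon^2}+\tfrac12\log\det\mathbf H(\hat{\mathbf w})+\sum_{l\ge1}B_l(\hat{\mathbf w})\varepsilon^{2l}. \tag{4}$$
These asymptotic series serve only to identify coefficients.

### 3.2 Error bounds

In Theorems 1–3 we assume A1 and A2. The constants $c>0$ and $C$ depend only on $L$ and finitely many $\alpha_k$.

**Theorem 1.** *Let $p<\infty$. At every point $\mathbf w$ where $s\le c$,*
$$|F-F_L|\le Cds^L,\qquad \|\nabla F-\nabla F_L\|_{\mathbf H^{-1}}\le C(ds^{2L+1})^{1/2},$$
*and $(1-Cs)\mathbf H\preceq\nabla^2F\preceq(1+Cs)\mathbf H$.*

There is no restriction on $d$ or $p$. The next theorem turns these bounds into statements about the likelihood and the posterior moments. The hypothesis of part (a) involves only quantities computed at the point used.

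**Theorem 2.** *Let $p\le\infty$.*

*(a) At a point $\mathbf w$, let $\delta=\|\nabla F_L(\mathbf w)\|_{\mathbf H^{-1}}$, and suppose that $s+s\delta^2+ds^{2L+2}\le c$. Then*
$$|\log f+F_L(\mathbf w)|\le C(ds^L+\delta^2),\qquad \|\bar{\mathbf w}-\mathbf w\|_{\mathbf H}\le C\{\delta+(ds^{2L+1})^{1/2}\}.$$
*The posterior covariance lies between $(1-C\zeta)\mathbf H^{-1}$ and $(1+C\zeta)\mathbf H^{-1}$, where $\zeta=s+s^{1/2}\delta+d^{1/2}s^{L+1}$.*

*(b) Let $\bar s$ and $\bar d$ be the values of $s$ and $d$ at $\bar{\mathbf w}$. If $\bar s+\bar d\bar s^{L+1}\le c$, then $F_L$ has a stationary point at which $s\le3\bar s$ and $d\le9\bar d$.*

For the usual expansion at the mode we use one more quantity, the Lebesgue constant
$$K=\max\Big\{1,\ \sup_t\int|S(t,u)|\,d\omega(u)\Big\}.$$

**Theorem 3.** *Let $p\le\infty$, and evaluate all quantities at $\hat{\mathbf w}$. If $K^2s\le c$, then*
$$\Big|\log f+V+\tfrac12\log\det\mathbf H+\sum_{l=1}^{L-1}B_l\Big|\le Cd(K^2s)^L.$$

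The order $ds^L$ cannot be improved in general. Take $p$ independent Poisson counts equal to $N$, each with its own score, and let the prior become flat. Then $K=1$, $s\to1/N$ and $d\to p$. The correction terms in Theorem 3 become $p$ times those of Stirling's series, whose remainder has exact order $N^{-L}$ for odd $L$.

As a second example, take a logistic or Poisson model for an $N\times N$ table with random row and column effects, a case emphasized by Shun and McCullagh (1995). Suppose that the fitted variances at a stationary point of $F_L$ are bounded below. Comparison with the balanced two-way layout gives $s=O(1/N)$, and $d\le2N$. By Theorem 2 the error is $O(N^{1-L})$, so one correction term suffices.

## 4 Asymptotics and inference

Consider $n$ independent subjects from the joint model, with $p=\infty$ and parameter $\theta=(\mu,\nu,\phi,\psi,\sigma_\eta)$. Fix $M$, $\alpha\in(0,1]$ and an integer $\gamma\ge1$. Let $\Theta$ be any set of parameters that satisfy the following conditions.

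**B1** The quantities $|\mu(t)|$, $|\nu(t)|$, $|\phi_t|$, $|\psi_t|$, $\sigma_\eta$ and $1/\sigma_\eta$ are at most $M$, and
$$|\phi_t-\phi_u|+|\psi_t-\psi_u|\le M|t-u|^\alpha.$$

**B2** For every $h\in C^\gamma(\mathcal S)$ there is $\mathbf a\in\ell^2$ with $\phi_t^T\mathbf a=h(t)$, $\psi_t^T\mathbf a=0$ for all $t$, and $|\mathbf a|\le M\|h\|_{C^\gamma}$.

Condition B2 holds for some $M$ and $\gamma$ when $\log\Lambda$ is the sum of a part correlated with $G$ and an independent Matérn field. The reason is that the reproducing kernel Hilbert space of a Matérn field is a Sobolev space.

Put
$$\kappa_1=\min(1/2,\alpha/D),\qquad \kappa=\frac{\alpha\kappa_1}{2(D+\gamma)}.$$
Call a stationary point of $F_L$ *admissible* if $s\le r^{-\kappa}$ and $d\le r$ there. Let $f_{i,\theta}$ and $F_{L,i,\theta}$ refer to subject $i$ and parameter $\theta$.

**Theorem 4.** *Suppose that the data are generated under a parameter satisfying B1, that $r\to\infty$, and that $n\le r^a$ for a fixed $a\ge0$. Fix $L>(a+1)/\kappa$. With probability tending to one, every $F_{L,i,\theta}$, for $i\le n$ and $\theta\in\Theta$, has an admissible point, and for every choice $\mathbf w_{i,\theta}$ of admissible points,*
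$$\sup_{\theta\in\Theta}\Big|\sum_{i=1}^n\{\log f_{i,\theta}+F_{L,i,\theta}(\mathbf w_{i,\theta})\}\Big|\le Cr^{a+1-\kappa L}\longrightarrow0.$$

The error is that of the total log-likelihood, not of its average. Hence a maximizer of the approximate log-likelihood over $\Theta$, with or without a penalty, maximizes the exact one up to $o_P(1)$. All likelihood-ratio statistics within $\Theta$, including those for the cross-covariance between grid and response, agree with the exact ones up to $o_P(1)$.

The exponent $\kappa$ is crude, because $\theta$ may be far from the truth. Suppose that the fitted intensity at a stationary point lies between two constant multiples of $r$. Lemma 5 below then gives
$$s\le Cr^{-2\alpha/(2\alpha+D)},\qquad d\le Cr^{D/(2\alpha+D)}.$$
So the error for one subject tends to zero as soon as $L>D/(2\alpha)$. For the exponential covariance, $L=2$ suffices on the line and $L=3$ in the plane.

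These results concern the evaluation of the likelihood. They do not give the limit distribution of the exact nonparametric maximum likelihood estimator, and they say nothing about subjects whose leverage is not small. We also do not analyse an algorithm for locating stationary points, although Theorem 2(a) can be applied to the output of any algorithm.

## 5 Proofs

Until Section 5.5 we take $p<\infty$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### 5.1 Normalization

We treat two cases together.

- *Case I* (Theorem 1): $\mathbf w$ is arbitrary and $\beta=s$.
- *Case II* (Theorem 3): $\mathbf w=\hat{\mathbf w}$ and $\beta=K^2s$.

In both cases $\beta$ is smaller than a suitable constant.

Let $\xi_t=\mathbf H^{-1/2}\phi_t$, and write $z_t=\xi_t^T\mathbf z$ for any vector $\mathbf z$. Then $\xi_t^T\xi_u=S(t,u)$. The matrix
$$\mathbf J=\mathbf I-\int\xi_t\xi_t^Td\omega=\mathbf H^{-1/2}(\mathbf I+\nabla^2q)\mathbf H^{-1/2}$$
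is positive definite. Hence, for every $\mathbf z$ and every function $h$,
$$\int z_t^2\,d\omega\le|\mathbf z|^2,\qquad \Big|\int h_t\xi_t\,d\omega\Big|^2\le\int h_t^2\,d\omega. \tag{5}$$

Define $R_t$ by $R_t(0)=R_t'(0)=0$ and
$$1+R_t''(v)=g_t(v):=\frac{A_t''(\phi_t^T\mathbf w+v)}{A_t''(\phi_t^T\mathbf w)}.$$
By A2, $e^{-|v|}\le g_t(v)\le e^{|v|}$ and $|g_t^{(k)}|\le C_kg_t$. Both $R_t$ and $T_t(v)=vR_t'(v)-2R_t(v)$ are $O(|v|^3)$ at zero.

Up to an affine function of $\mathbf z$, which is constant in Case II, $V(\mathbf w+\varepsilon\mathbf H^{-1/2}\mathbf z)/\varepsilon^2$ equals
$$U_\varepsilon(\mathbf z)=\tfrac12|\mathbf z|^2+\varepsilon^{-2}\int R_t(\varepsilon z_t)\,d\omega,\qquad U_0(\mathbf z)=\tfrac12|\mathbf z|^2.$$
Its Hessian is $\mathbf J+\int g_t(\varepsilon z_t)\xi_t\xi_t^Td\omega\succeq\mathbf J$.

Let $\pi_\varepsilon$ be the law with density
$$(2\pi)^{-p/2}\exp\{\Phi(\varepsilon)-U_\varepsilon(\mathbf z)+\mathbf k_\varepsilon^T\mathbf z\},$$
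where $\Phi(\varepsilon)$ is the normalizing constant. In Case I, $\mathbf k_\varepsilon$ is the unique vector that makes the mean zero. In Case II, $\mathbf k_\varepsilon=0$. The left side of (3) in Case I, and of (4) in Case II, equals
$$V/\varepsilon^2+\tfrac12\log\det\mathbf H+\Phi(\varepsilon).$$

We have $U_\varepsilon\ge\mathbf z^T\mathbf J\mathbf z/2$, and the derivatives of $U_\varepsilon$ grow at most exponentially. So we may differentiate under the integral sign and apply the implicit function theorem to $\mathbf k_\varepsilon$. It follows that the moments of $\pi_\varepsilon$ are continuous on $[0,1]$, that $\Phi(0)=0$, and that
$$\Phi'(\varepsilon)=\varepsilon^{-3}\int ET_t(\varepsilon Z_t)\,d\omega,\qquad \mathbf Z\sim\pi_\varepsilon. \tag{6}$$
The derivative of $\mathbf k_\varepsilon$ does not appear, because either $E\mathbf Z=0$ or $\mathbf k_\varepsilon=0$.

Finally we define an envelope $\sigma_t$. In Case I let $\sigma_t=S(t,t)^{1/2}$. In Case II let $\mathcal K$ be the integral operator with kernel $|S(t,u)|$ with respect to $\omega$. Its norm is at most $K$ on bounded functions and, by Schur's test, on $L^2(\omega)$. Let
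$$\sigma=\sum_{k\ge0}(2K)^{-k}\mathcal K^kh,\qquad h_t=S(t,t)^{1/2},$$
so that $\mathcal K\sigma\le2K\sigma$. In both cases
$$S(t,t)\le\sigma_t^2\le4s\le4\beta,\qquad \int\sigma_t^2\,d\omega\le4d. \tag{7}$$
In Case II we also have
$$\int|S(t,u)|\sigma_u^2\,d\omega(u)\le4\beta^{1/2}\sigma_t. \tag{8}$$

### 5.2 Posterior moments

We use Borell's (1974) tail bound in the following form. There is an absolute constant $a_0>0$ such that any real log-concave variable $X$ with $\|X\|_2\le a\le a_0$ satisfies
$$Ee^{|X|}\le2,\qquad E|X|^ke^{2|X|}\le C_ka^k. \tag{9}$$
We also use the inequality of Brascamp and Lieb (1976): under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$,
$$\operatorname{var}(\mathbf b^T\mathbf Z)\le E\,\mathbf b^T(\nabla^2U)^{-1}\mathbf b.$$

**Lemma 1.** *Let $\mathbf Z\sim\pi_\varepsilon$, $0\le\varepsilon\le1$. Then $EZ_t^2\le3\sigma_t^2$ for all $t$. In Case I,*
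$$(1-Cs)\mathbf I\preceq\operatorname{cov}(\mathbf Z)\preceq(1+Cs)\mathbf I.$$

*Proof.* For any vectors $\mathbf b$ and $\mathbf y$, the Cauchy–Schwarz inequality gives
$$\mathbf b^T\mathbf y=\mathbf b^T\mathbf J\mathbf y+\int b_ty_t\,d\omega\le\Big\{\mathbf b^T\mathbf J\mathbf b+\int\frac{b_t^2}{g_t(\varepsilon z_t)}d\omega\Big\}^{1/2}\{\mathbf y^T\nabla^2U_\varepsilon(\mathbf z)\mathbf y\}^{1/2}.$$
So the expression in the first braces bounds $\mathbf b^T(\nabla^2U_\varepsilon)^{-1}\mathbf b$. By the Brascamp–Lieb inequality,
$$\operatorname{var}(\mathbf b^T\mathbf Z)\le|\mathbf b|^2\max\{1,\ \sup_tE\,g_t(\varepsilon Z_t)^{-1}\}. \tag{10}$$

Let $\varrho(\varepsilon)=\sup_tEZ_t^2/\sigma_t^2$, omitting any $t$ with $\sigma_t=0$. This function is continuous because $|\xi_t|\le\sigma_t$, and $\varrho(0)\le1$.

Suppose that $\varrho(\varepsilon)\le4$. Each $\varepsilon Z_t$ is log-concave with second moment at most $16s$, so (9) and (10) give $\operatorname{var}Z_t\le2\sigma_t^2$. In Case I, $EZ_t=0$. In Case II, the identity $E\nabla U_\varepsilon(\mathbf Z)=0$, the bound $|R_u'(v)|\le v^2e^{|v|}$ and (8) give
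$$|EZ_t|\le\varepsilon^{-1}\int|S(t,u)|\,E|R_u'(\varepsilon Z_u)|\,d\omega(u)\le C\beta^{1/2}\sigma_t\le\sigma_t.$$
Thus $\varrho(\varepsilon)\le4$ implies $\varrho(\varepsilon)\le3$. By continuity, $\varrho\le3$ on $[0,1]$.

In Case I, $Z_t$ is centred and the second derivatives of $g_t$ and $1/g_t$ are bounded by $Ce^{|v|}$. Hence $Eg_t(\varepsilon Z_t)^{\pm1}=1+O(s)$. The upper bound on the covariance follows from (10). The lower bound follows from the Cramér–Rao inequality $\operatorname{cov}(\mathbf Z)\succeq\{E\nabla^2U_\varepsilon(\mathbf Z)\}^{-1}$. ∎

### 5.3 Polynomial approximation of the posterior

We now solve the Langevin equation of $\pi_\varepsilon$ in powers of $\varepsilon$. Let $\mathbf B$ be a two-sided Brownian motion in $\mathbb R^p$, and let
$$\mathbf Y_0(\tau)=\sqrt2\int_{-\infty}^\tau e^{-(\tau-\tau')}d\mathbf B(\tau').$$
Put $a_{k,t}=R_t^{(k+1)}(0)/k!$, which is bounded by A2. For $j\ge1$ define recursively
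$$P_{j,t}=\sum_{k=2}^{j+1}a_{k,t}\sum_{i_1+\dots+i_k=j+1-k}Y_{i_1,t}\cdots Y_{i_k,t},$$
$$\mathbf Y_j(\tau)=-\int_{-\infty}^\tau e^{-(\tau-\tau')}\int P^\circ_{j,t}(\tau')\,\xi_t\,d\omega(t)\,d\tau'.$$
Here $Y_{i,t}=\xi_t^T\mathbf Y_i$, and $P^\circ_{j,t}$ is $P_{j,t}-EP_{j,t}$ in Case I and $P_{j,t}$ in Case II.

Thus $P_{j,t}$ is the coefficient of $\varepsilon^j$ in the formal expansion of $\varepsilon^{-1}R_t'(\varepsilon\sum_i\varepsilon^iY_{i,t})$. It involves only $\mathbf Y_0,\dots,\mathbf Y_{j-1}$. All these processes are stationary and do not depend on $\varepsilon$.

Let $\mathcal P_m$ be the sum of the Wiener chaoses of $\mathbf B$ of orders at most $m$. The entries of $\mathbf Y_j(\tau)$ belong to $\mathcal P_{j+1}$. We use two standard facts for $X\in\mathcal P_m$ (Janson, 1997):

- hypercontractivity, $\|X\|_q\le(q-1)^{m/2}\|X\|_2$ for $q\ge2$;
- the Poincaré inequality, $\operatorname{var}X\le E\|\mathsf DX\|^2$, where $\mathsf D$ is the Malliavin derivative.

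The next lemma is the main estimate. It gives a bound at each $t$ while using the design only through (5), and through (8) in Case II.

**Lemma 2.** *For all $j\ge0$ and $2\le q<\infty$, $\ \|Y_{j,t}\|_q\le C_{j,q}\,\beta^{j/2}\sigma_t$.*

*Proof.* For a random vector $\mathbf b$, write $\mathbf b\cdot\mathsf D\mathbf Y_j=\sum_lb_l\,\mathsf DY_{j,l}$, where $l$ runs over the $p$ coordinates. We prove the lemma by induction on $j$, together with the following claim: for every $m$, every $\tau$ and every $\mathbf b$ with entries in $\mathcal P_m$,
$$E\|\mathbf b\cdot\mathsf D\mathbf Y_j(\tau)\|^2\le C_{j,m}\,\beta^jE|\mathbf b|^2. \tag{11}$$
For $j=0$ both statements hold, since $\mathbf Y_0(\tau)$ is standard normal and $\|\mathbf b\cdot\mathsf D\mathbf Y_0\|=|\mathbf b|$.

Suppose that both hold for indices below $j$. By Hölder's inequality, for such indices,
$$\|Y_{i_1,t}\cdots Y_{i_k,t}\|_q\le C\beta^{(i_1+\dots+i_k)/2}\sigma_t^k. \tag{12}$$
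Let $P_{j,t}^{[i]}$ be the partial derivative of the polynomial $P_{j,t}$ with respect to $Y_{i,t}$. Its monomials have $k-1$ factors, with indices summing to $j+1-k-i$. So (7) and (12) give
$$\|P^{[i]}_{j,t}\|_4\le C\beta^{(j-i)/2},\qquad \|P_{j,t}\|_2\le C\beta^{(j-1)/2}\sigma_t^2.$$

By the chain rule,
$$\mathbf b\cdot\mathsf D\mathbf Y_j(\tau)=-\int_{-\infty}^\tau e^{-(\tau-\tau')}\sum_{i<j}\mathbf b^{[i]}(\tau')\cdot\mathsf D\mathbf Y_i(\tau')\,d\tau',$$
where
$$\mathbf b^{[i]}(\tau')=\int b_t\,P^{[i]}_{j,t}(\tau')\,\xi_t\,d\omega,\qquad b_t=\xi_t^T\mathbf b.$$
The entries of $\mathbf b^{[i]}$ lie in $\mathcal P_{m+j}$. We apply the second inequality in (5), then hypercontractivity to each $b_t$ separately, and then the first inequality in (5):
$$E|\mathbf b^{[i]}|^2\le\int\|b_t\|_4^2\,\|P^{[i]}_{j,t}\|_4^2\,d\omega\le C\beta^{j-i}\int Eb_t^2\,d\omega\le C\beta^{j-i}E|\mathbf b|^2.$$
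Now (11) for the indices $i<j$, together with Minkowski's inequality, gives (11) for $j$.

Take $\mathbf b=\xi_t$ in (11). The Poincaré inequality gives $\operatorname{var}Y_{j,t}\le C\beta^j\sigma_t^2$. In Case I, $EY_{j,t}=0$. In Case II, by (8),
$$|EY_{j,t}|\le\int|S(t,u)|\,\|P_{j,u}\|_2\,d\omega(u)\le C\beta^{j/2}\sigma_t.$$
This proves the lemma for $q=2$, and hypercontractivity gives it for all $q$. ∎

In particular, (12) holds for all indices. From now on let
$$N=2L-1,\qquad \mathbf Y=\sum_{j=0}^N\varepsilon^j\mathbf Y_j,\qquad b=\varepsilon^2\beta.$$
Then $\|Y_t\|_q\le C\sigma_t$.

Since $\mathbf Y$ need not have exponential moments, we truncate. Let $\tilde v$ be the point of $[-\frac12,\frac12]$ nearest to $v$, and put $\tilde R_t'(v)=R_t'(\tilde v)$ and $\tilde T_t(v)=T_t(\tilde v)$. The function $\tilde R_t'$ has Lipschitz constant at most $e^{1/2}-1<2/3$. For all $v$, $v'$ and all $k\ge3$,
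$$|R_t'(v)-\tilde R_t'(v)|+|T_t(v)-\tilde T_t(v)|\le C_k|v|^ke^{|v|}, \tag{13}$$
$$|\tilde R_t'(v)-\tilde R_t'(v')|\le C(|v|+|v'|)|v-v'|,\qquad |\tilde T_t(v)-\tilde T_t(v')|\le C(v^2+v'^2)|v-v'|. \tag{14}$$
Also, $\tilde R_t'$ and $\tilde T_t$ differ from their Taylor polynomials of degree $k$ at zero by at most $C_k|v|^{k+1}$, on the whole line.

Lemma 1, (9) and (13) give
$$\varepsilon^{-1}\|R_t'(\varepsilon Z_t)-\tilde R_t'(\varepsilon Z_t)\|_2\le Cb^{(N+2)/2}\sigma_t. \tag{15}$$
For $J\le N+1$ we also have
$$\Big\|\varepsilon^{-1}\tilde R_t'(\varepsilon Y_t)-\sum_{j=1}^J\varepsilon^jP_{j,t}\Big\|_2\le Cb^{(J+1)/2}\sigma_t. \tag{16}$$
To see this, replace $\tilde R_t'$ by its Taylor polynomial of degree $J+1$. The error is at most $C\varepsilon^{J+1}\sigma_t^{J+2}$ in $L^2$. The monomials of order $j\le J$ in $\varepsilon$ make up $P_{j,t}$. By (12), each monomial of order $j>J$ has norm at most $Cb^{j/2}\sigma_t$.

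**Lemma 3.** *There is a coupling of $\mathbf Z\sim\pi_\varepsilon$ and $\mathbf Y$ with $E|\mathbf Z-\mathbf Y|^2\le Cdb^{N+1}$.*

*Proof.* Let $\mathbf Z(0)\sim\pi_\varepsilon$ be independent of $\mathbf B$, and for $\tau\ge0$ let
$$d\mathbf Z=-\{\nabla U_\varepsilon(\mathbf Z)-\mathbf k_\varepsilon\}\,d\tau+\sqrt2\,d\mathbf B.$$
Since $U_\varepsilon$ is smooth and strongly convex, the solution exists for all times and has law $\pi_\varepsilon$ at each of them. By construction,
$$d\mathbf Y=-\Big\{\mathbf Y+\sum_{j=1}^N\varepsilon^j\int P^\circ_{j,t}\,\xi_t\,d\omega\Big\}d\tau+\sqrt2\,d\mathbf B.$$
The noise cancels in $\boldsymbol\Delta=\mathbf Z-\mathbf Y$, and
$$\frac{d\boldsymbol\Delta}{d\tau}=-\boldsymbol\Delta-\varepsilon^{-1}\int\{\tilde R_t'(\varepsilon Z_t)-\tilde R_t'(\varepsilon Y_t)\}\xi_t\,d\omega+\mathbf k'+\mathbf e .$$
Here $\mathbf k'$ is deterministic, and $-\mathbf e$ is the integral against $\xi_t\,d\omega$ of the sum of the differences in (15) and in (16) with $J=N$. By (5) and (7), $E|\mathbf e|^2\le Cdb^{N+1}$.

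In Case I, $E\boldsymbol\Delta=0$, and in Case II, $\mathbf k'=0$. So $E\boldsymbol\Delta^T\mathbf k'=0$ in both cases. The Lipschitz bound on $\tilde R_t'$ and (5) now give
$$\frac12\frac d{d\tau}E|\boldsymbol\Delta|^2\le-\frac13E|\boldsymbol\Delta|^2+(E|\boldsymbol\Delta|^2)^{1/2}(E|\mathbf e|^2)^{1/2}.$$
Hence $\limsup_{\tau\to\infty}E|\boldsymbol\Delta(\tau)|^2\le Cdb^{N+1}$. The pair $(\mathbf Z(\tau),\mathbf Y(\tau))$ at a sufficiently large time is the required coupling. If $d=0$, then both laws are standard normal and there is nothing to prove. ∎

### 5.4 Remainder of the expansion

**Lemma 4.** *There are numbers $e_j$, independent of $\varepsilon$, with $|e_j|\le Cd\beta^{(j+1)/2}$, such that for $0<\varepsilon\le1$*
$$\Big|\Phi'(\varepsilon)-\sum_{j=0}^{2L-1}e_j\varepsilon^j\Big|\le Cd\beta^{L+1/2}\varepsilon^{2L}. \tag{17}$$
*Moreover,*
$$\int\Big\{\varepsilon^{-1}ER_t'(\varepsilon Z_t)-\sum_{j=1}^{2L}\varepsilon^jEP_{j,t}\Big\}^2d\omega\le Cdb^{2L+1}. \tag{18}$$

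*Proof.* We make three replacements in (6).

First, replace $T_t$ by $\tilde T_t$. By (13) with $k=N+4$, Lemma 1 and (9), the error is at most
$$C\varepsilon^{N+1}\int\sigma_t^{N+4}d\omega\le Cd\beta^{(N+2)/2}\varepsilon^{N+1}.$$

Second, replace $\mathbf Z$ by $\mathbf Y$, using the coupling of Lemma 3. By (14), (5) and (7), the error is at most
$$C\int\sigma_t^2\|Z_t-Y_t\|_2\,d\omega\le C(\beta d)^{1/2}(db^{N+1})^{1/2},$$
which has the same order.

Third, replace $\tilde T_t$ by its Taylor polynomial of degree $N+3$. The error again has the same order.

What remains is a polynomial in $\varepsilon$. A monomial with $k\ge3$ factors whose indices sum to $i$ carries the power $j=k-3+i$. By (12), the integral of its expectation is at most $Cd\beta^{(j+1)/2}$ in absolute value. The terms with $j\le N$ define the $e_j$, and the others are absorbed in the error. This proves (17).

For (18), apply (15), and apply (16) with $J=N+1$. By (14), replacing $\mathbf Z$ by $\mathbf Y$ changes the expectation by at most $C\varepsilon\sigma_t\|Z_t-Y_t\|_2$. The square of this quantity has integral at most $Cb\cdot db^{N+1}$. Since $N+2=2L+1$, (18) follows. ∎

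**Proof of Theorems 1 and 3 for $p<\infty$.** Integrating (17) gives
$$\Phi(\varepsilon)=\sum_{j=0}^{2L-1}\frac{e_j}{j+1}\varepsilon^{j+1}+O(d\beta^{L+1/2}\varepsilon^{2L+1}).$$
Let $\varepsilon\to0$ and compare with (3) or (4). The coefficients of the odd powers of $\varepsilon$ vanish. The coefficient of $\varepsilon^{2l}$, $l\le L$, is $\Gamma_l$ in Case I and $B_l$ in Case II, and it is at most $Cd\beta^l$ in absolute value. Now set $\varepsilon=1$ and absorb the term $l=L$ in the error. This proves Theorem 3 and the first bound of Theorem 1.

The bound on $\nabla^2F$ follows from Lemma 1 with $\varepsilon=1$.

It remains to treat the gradient. The vector $\nabla F^\varepsilon(\mathbf w)$ is the tilt that produces mean $\mathbf w$. By integration by parts it equals the expectation of $\nabla V/\varepsilon^2$ under the tilted law. Since $E\mathbf Z=0$,
$$\nabla F^\varepsilon(\mathbf w)=\frac{\nabla V(\mathbf w)}{\varepsilon^2}+\varepsilon^{-2}\,\mathbf H^{1/2}\int ER_t'(\varepsilon Z_t)\,\xi_t\,d\omega .$$
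Put $\mathbf h_j(\mathbf w)=\int EP_{j,t}\,\phi_t\,d\omega$, which is continuous in $\mathbf w$ by Wick's formula. By (18) and (5),
$$\Big\|\nabla F^\varepsilon-\frac{\nabla V}{\varepsilon^2}-\sum_{j=1}^{2L}\varepsilon^{j-1}\mathbf h_j\Big\|_{\mathbf H^{-1}}\le C\varepsilon^{2L}(ds^{2L+1})^{1/2}. \tag{19}$$
After halving $c$, this holds on a neighbourhood of $\mathbf w$. Integrate it along segments in that neighbourhood, let $\varepsilon\to0$, and compare with (3). We find that
$$\mathbf h_1=\tfrac12\nabla\log\det\mathbf H,\qquad \mathbf h_{2l+1}=\nabla\Gamma_l\quad(1\le l<L),$$
and that $\mathbf h_j=0$ for even $j\le2L$. So (19) with $\varepsilon=1$ is the gradient bound. ∎

**Proof of Theorem 2 for $p<\infty$.** Consider the ellipsoid
$$\mathcal E=\{\mathbf w':\|\mathbf w'-\mathbf w\|_{\mathbf H}\le s^{-1/2}\}.$$
On $\mathcal E$ every linear predictor differs from its value at $\mathbf w$ by at most 1. By A2,
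$$e^{-1}\mathbf H\preceq\mathbf H(\mathbf w')\preceq e\mathbf H,\qquad s(\mathbf w')\le3s,\qquad d(\mathbf w')\le9d.$$
After reducing $c$, Theorem 1 applies throughout $\mathcal E$ and gives $\nabla^2F\succeq\mathbf H/6$ there.

(a) Put $\delta'=\|\nabla F(\mathbf w)\|_{\mathbf H^{-1}}$. By Theorem 1, $\delta'\le\delta+C(ds^{2L+1})^{1/2}$, so $\delta'<s^{-1/2}/12$ for small $c$. Then $F>F(\mathbf w)$ on the boundary of $\mathcal E$, and the minimizer $\bar{\mathbf w}$ of the convex function $F$ lies inside. Strong convexity gives
$$\|\bar{\mathbf w}-\mathbf w\|_{\mathbf H}\le6\delta',\qquad 0\le F(\mathbf w)+\log f\le3\delta'^2.$$
With Theorem 1, this proves the first two claims.

The posterior covariance is $\{\nabla^2F(\bar{\mathbf w})\}^{-1}$. The predictors at $\bar{\mathbf w}$ and $\mathbf w$ differ by at most $6s^{1/2}\delta'$. The third claim therefore follows from A2 and the last bound of Theorem 1.

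(b) Centre $\mathcal E$ at $\bar{\mathbf w}$. On its boundary,
$$F_L\ge F(\bar{\mathbf w})+\frac1{12\bar s}-C\bar d\bar s^L,$$
whereas $F_L(\bar{\mathbf w})\le F(\bar{\mathbf w})+C\bar d\bar s^L$. If $\bar d\bar s^{L+1}$ is small, the minimum of $F_L$ over $\mathcal E$ is attained in the interior. ∎

### 5.5 Infinitely many components

Let $p=\infty$. Truncate $\phi_t$ and the coefficient vectors of $q$ after $k$ coordinates, and mark the resulting objects by a superscript $(k)$. By A1 the truncated $\phi_t$ converge uniformly in $t$.

If $\mathbf w^{(k)}\to\mathbf w$ in $\ell^2$, then $\mathbf H^{(k)}(\mathbf w^{(k)})-\mathbf H(\mathbf w)\to0$ in trace norm and $S^{(k)}\to S$ uniformly. Hence $s$, $d$, $K$, $B_l$, $F_L$ and $\nabla F_L$ converge. The modes converge because $V$ is continuous and strongly convex.

Next, $\ell^{(k)}(\mathbf W)\to\ell(\mathbf W)$ in probability. By convexity, $\ell^{(k)}$ is bounded below by affine functions whose coefficients are bounded in $\ell^2$. So the variables $e^{-\ell^{(k)}(\mathbf W)}$ are bounded in $L^4$ and converge in $L^2$. Therefore $f^{(k)}\to f$, the posterior variance of every linear form converges, and $\bar{\mathbf w}^{(k)}\to\bar{\mathbf w}$ in $\ell^2$ by Bessel's inequality. After halving $c$, Theorems 2(a) and 3 pass to the limit.

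For Theorem 2(b), the stationary points constructed above form a bounded sequence. They satisfy
$$\mathbf w^{(k)}=-\nabla q^{(k)}(\mathbf w^{(k)})-\int\vartheta_t^{(k)}\phi_t^{(k)}d\rho,$$
with uniformly bounded functions $\vartheta^{(k)}$, since the remaining terms of $F_L$ depend on $\mathbf w$ only through the predictors. By A1 the right sides lie in a compact subset of $\ell^2$. Any limit point is a stationary point of $F_L$ with the stated bounds. ∎

### 5.6 The joint model

**Lemma 5.** *Under B1, at any point $\mathbf w$, for any set $B\subset\mathcal S$ with $\omega(B)>0$ and any $t\in B$,*
$$S(t,t)\le M^2(\operatorname{diam}B)^{2\alpha}+1/\omega(B).$$

*Proof.* Let $\phi_B$ be the $\omega$-average of $\phi_u$ over $B$. For any $\mathbf y$, the Cauchy–Schwarz inequality gives
$$\phi_t^T\mathbf y=(\phi_t-\phi_B)^T\mathbf y+\frac1{\omega(B)}\int_B\phi_u^T\mathbf y\,d\omega\le\Big\{|\phi_t-\phi_B|^2+\frac1{\omega(B)}\Big\}^{1/2}\|\mathbf y\|_{\mathbf H},$$
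because $\mathbf H\succeq\mathbf I+\int\phi_u\phi_u^Td\omega$. Take $\mathbf y=\mathbf H^{-1}\phi_t$. ∎

**Proof of Theorem 4.** In this proof, constants may also depend on $M$, $\alpha$, $\gamma$ and $D$. Put $\iota=\kappa/2$, so that $\iota\le\kappa_1/8$. Partition $\mathcal S$ into cubes $B$ of side
$$b_0=1/\lceil r^{\kappa_1/\{2(D+\gamma)\}}\rceil,$$
and let $B'$ be the concentric cube of half the side. Consider the event that, for every subject,
$$m\le r^{1+\iota},\qquad \sum_jy_j^2\le r^{1+\iota},\qquad \#\{j:x_j\in B'\}\ge r^{1-\iota}b_0^D\ \text{ for all }B. \tag{20}$$

By B1, $\sup|\log(\Lambda/r)|$ and $\sup|G|$ have Gaussian tails. Since $n\le r^a$, they are at most $(\log r)^{2/3}$ for all subjects with probability tending to one. Also $b_0^{-D}\le Cr^{1/4}$. Poisson and chi-squared tail bounds then show that (20) has probability tending to one.

The rest of the argument is deterministic. Fix a subject satisfying (20) and any $\theta\in\Theta$.

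*Size of the posterior mean.* The quantity $-\log f$ equals the posterior expectation of $\ell$ plus the Kullback–Leibler divergence of the posterior from the prior. That divergence is at least $|\bar{\mathbf w}|^2/2$. Applying Jensen's inequality under the posterior and under the prior,
$$\tfrac12|\bar{\mathbf w}|^2+\ell(\bar{\mathbf w})\le-\log f\le E\ell(\mathbf W)\le Cr^{1+\iota}.$$
Let $u(t)=\phi_t^T\bar{\mathbf w}$. By (2),
$$\tfrac12|\bar{\mathbf w}|^2\le Cr^{1+\iota}+\sum_ju(x_j)-r\int e^{\mu+u}.$$

Partition $\mathcal S$ into cubes $Q$ of side $1/\lfloor r^{1/D}\rfloor$. Let $N_Q$ be the number of points in $Q$ and $u_Q$ the average of $u$ over $Q$. By B1, $|u-u_Q|\le C|\bar{\mathbf w}|r^{-\alpha/D}$ on $Q$. By Jensen's inequality, $r\int_Qe^{\mu+u}\ge e^{u_Q-M}$. Moreover,
$$N_Qu_Q-e^{u_Q-M}\le N_Q(M+\log m).$$
Summing over $Q$ gives
$$|\bar{\mathbf w}|^2\le Cr^{1+\iota}\log r+C|\bar{\mathbf w}|\,r^{1+\iota-\alpha/D},$$
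and therefore $|\bar{\mathbf w}|\le Cr^{1+\iota-\kappa_1}$.

*Fitted mass of the cubes.* Let $h\in C^\gamma(\mathcal S)$ and let $\mathbf a$ be as in B2. Gaussian integration by parts in the direction $\mathbf a$ gives
$$\int h(t)E\{\Lambda(t)\mid\text{data}\}\,dt=\sum_jh(x_j)-\mathbf a^T\bar{\mathbf w}. \tag{21}$$
Under every exponential tilt of the posterior, $\phi_t^T\mathbf W$ has variance at most $M^2$. This follows from the Brascamp–Lieb inequality and the truncation of Section 5.5. Hence
$$re^{\mu(t)+u(t)}\le E\{\Lambda(t)\mid\text{data}\}\le e^{M^2/2}re^{\mu(t)+u(t)}.$$

Let $\omega$ be the fitted measure at $\bar{\mathbf w}$. Taking $h=1$ in (21) gives $\omega(\mathcal S)\le Cr^{1+\iota}$. Next take $h$ with $1_{B'}\le h\le1_B$ and $\|h\|_{C^\gamma}\le Cb_0^{-\gamma}$. Then
$$e^{M^2/2}\omega(B)\ge r^{1-\iota}b_0^D-Cb_0^{-\gamma}r^{1+\iota-\kappa_1}.$$
The ratio of the second term to the first is at most $Cr^{2\iota-\kappa_1/2}$, which tends to zero. So $\omega(B)\ge r^{1/2}$ for large $r$. Lemma 5 now gives
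$$\bar s\le C(b_0^{2\alpha}+r^{-1/2})\le Cr^{-2\kappa},\qquad \bar d\le\bar s\,\omega(\mathcal S)\le Cr^{1+\iota-2\kappa}.$$

*Conclusion.* Since $\kappa L>1$, Theorem 2(b) applies for large $r$ and yields an admissible point. At any admissible point $\delta=0$ and $s+ds^{2L+2}\to0$, so Theorem 2(a) bounds the error by $Cr^{1-\kappa L}$. All constants are uniform in $\theta$ and $i$. Summing over the $n\le r^a$ subjects completes the proof. ∎
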